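# Minimax Regret of Online Kernel Learning with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the multi-class regret bound of Lu, Hoi, Wang, Zhao and Liu (2016) can be improved. For $T$ rounds, $m$ classes, the multi-class hinge loss and comparators of unit coefficient norm, their bound is $O(\sqrt{mT})$ plus a kernel approximation term. We prove three results for this loss and these comparators. (i) The minimax regret, in the worst case over kernels bounded by one, is of order $\min\{\sqrt{mT}/(\log m)^{1/4},\,T/\sqrt{\log T}\}$. (ii) For the unit-bandwidth Gaussian kernel on the unit ball of $\mathbb R^d$, it is of order $\sqrt T$ for every $m\ge2$ when $d\le3$. For fixed $d\ge4$ it is $\sqrt T\,M^{1/2-2/d}$ up to a power of $\log M$, where $M=\min\{m,T\}$. (iii) For the same kernel on an interval, Fourier and Nyström online gradient descent have worst-case regret $\Omega(\min\{\sqrt{mT},\,T/\log^2T\})$, for every constant step size and every budget. Thus the factor $\sqrt m$ is necessary for these algorithms in a setting where the optimal regret does not grow with $m$. Our upper bounds are information-theoretic.

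**Keywords:** online learning, multi-class classification, kernel approximation, minimax regret

## 1. Introduction

In *online multi-class classification*, a learner scores $m$ classes on each arriving instance and then observes the correct one. A kernel learner keeps one score function per class, and these functions usually share their support vectors. When $m$ is large, the dependence of the regret on $m$ matters as much as its dependence on the horizon $T$.

Lu et al. (2016) run online gradient descent on Fourier or Nyström features, and call the multi-class algorithms MFOGD and MNOGD. Their Theorem 3 measures a comparator $f^r=\sum_t\alpha_t^r\kappa(x_t,\cdot)$, $r=1,\dots,m$, by
$$\|f\|_1=\sum_t\max_r|\alpha_t^r|,$$
which charges a support vector once, however many classes use it. With normalized features and a tuned step size, the regret of MFOGD against $\|f\|_1\le1$ is $O(\sqrt{mT})+2\epsilon_0T$, where $\epsilon_0$ is the kernel approximation error. More features reduce the second term. We ask whether the first term is necessary.

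It is necessary for the algorithms, even on an interval, as long as $m\le T/\log^4T$ (Theorem 3). It is not necessary for the problem. For general bounded kernels, the factor $\sqrt m$ can be reduced by exactly $(\log m)^{1/4}$, until the regret saturates at $T/\sqrt{\log T}$ (Theorem 1). For the Gaussian kernel on a ball of fixed dimension the saving is polynomial, and in dimension at most three $m$ disappears from the rate (Theorem 2). With $m=T$ classes on an interval, the optimal regret is $\Theta(\sqrt T)$, while that of MFOGD is $\Omega(T/\log^2T)$.

The key observation is that a comparator gains over the zero function only where the correct class is strictly ahead of all others. Few classes can be far ahead anywhere. The remaining classes have many parameters but small margins, and our analysis charges for these parameters at the scale of the margins.

Section 2 discusses earlier work. Section 3 formulates the problem and develops the common tools. Sections 4 and 5 give the minimax rates for general kernels and in fixed dimension. Section 6 proves the lower bound for gradient descent, and Section 7 concludes.

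## 2. Related Work

Our results draw on three lines of research.

- *Norm-based multi-class bounds.* The loss is due to Crammer and Singer (2001). Kakade et al. (2012) give regret bounds under matrix norms. Zhang (2004) and Lei et al. (2019) give statistical bounds, the latter with only logarithmic explicit dependence on $m$ under a Frobenius constraint. However, the ball $\|f\|_1\le1$ has radius $\sqrt m$ in both the Frobenius and the trace norm, so these results do not remove the factor $\sqrt m$.

- *Geometric bounds.* The closest work is that of Kontorovich and Weiss (2014). For Lipschitz scores in doubling dimension $d$ and $n$ independent examples, they obtain margin bounds of order $(\log m/n)^{1/(d+1)}$. We borrow their idea of describing a score vector by its top class and its lead. For the smoother Gaussian class, our per-round rates are $T^{-1/2}$ for $d\le3$ and $T^{-2/d}$ for $d\ge5$. They hold for arbitrary sequences, are free of $m$, and are optimal for large $m$. The geometry comes from Dudley (1974) and Bronshtein (1976). Our grid construction parallels the quantization lower bound of Bartlett et al. (1998), which also has the exponent $1/2-2/d$.

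- *Sequential complexities.* We use the trees and chaining of Rakhlin et al. (2015). Building covers from a bounded number of corrections goes back to Ben-David et al. (2009). Randomizing the corrections to avoid a factor $\log T$ is due to Alon et al. (2021) and Block et al. (2021). Lemma 3 combines a one-sided version of the offset method (Rakhlin and Sridharan, 2014) with a PAC-Bayesian change of measure (Catoni, 2007). For the zero-one loss, unbounded label sets are treated by Hanneke et al. (2023) and Ashkezari and Ben-David (2026).

Table 1 summarizes our rates. To our knowledge, they were not previously known.

| Setting | Learner | Worst-case regret |
|---|---|---|
| Worst bounded kernel | optimal | $\Theta(\min\{\sqrt{mT}/(\log m)^{1/4},\ T/\sqrt{\log T}\})$ |
| Gaussian, $d\le3$ | optimal | $\Theta(\sqrt T)$ |
| Gaussian, fixed $d\ge4$ | optimal | $\sqrt T\,M^{1/2-2/d}$, up to a power of $\log M$ |
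| Gaussian, fixed $d\ge5$, $m\ge T$ | optimal | $\Theta(T^{1-2/d})$ |
| Gaussian, $d=1$ | MFOGD, MNOGD | $\Omega(\min\{\sqrt{mT},\ T/\log^2T\})$ |

Table 1: Hinge regret against $\|f\|_1\le1$, with $M=\min\{m,T\}$. The Gaussian rows refer to the unit ball.

## 3. Minimax Online Kernel Learning for Multi-class Classification

In this section, we state the problem, give a prediction strategy, and prove the lemmas shared by the later sections.

### 3.1 Problem Formulation

Let $m,T\ge2$. Let $\kappa$ be a positive semidefinite kernel on $\mathcal X$ with $\kappa(x,x)\le1$, reproducing kernel Hilbert space $\mathcal H$, and feature map $\phi(x)=\kappa(x,\cdot)$. In round $t$ the learner sees $x_t$, outputs $v_t\in\mathbb R^m$, sees $y_t\in[m]$, and pays $\ell(v_t,y_t)$, where
$$\gamma(v,y)=v_y-\max_{s\ne y}v_s,\qquad \ell(v,y)=\max\{0,1-\gamma(v,y)\}.$$
We consider two comparator classes,
$$\mathcal F_1=\Big\{f:\ f^r=\sum_i\alpha_i^r\phi(c_i),\ \ \sum_i\max_r|\alpha^r_i|\le1\Big\}\ \subseteq\ \mathcal F_\infty=\Big\{f:\ \max_r\|f^r\|_{\mathcal H}\le1\Big\},$$
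where the sums are finite and $c_i\in\mathcal X$. The regret against a class is the learner's expected total loss minus the infimum of the total loss over the class. We write $V_1\le V_\infty$ for the minimax regrets, over all learners and all fixed sequences of length $T$. The learner knows $\kappa$, $m$ and $T$.

Lu et al. require the centres $c_i$ to occur among $x_1,\dots,x_T$. Our upper bounds allow arbitrary centres and our lower bounds use only centres in the sequence, so all results hold under either convention.

The *Gaussian setting* means $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$ on the unit ball of $\mathbb R^d$. Logarithms are natural unless marked. The positive constants $c,C$ may change from line to line. They are universal, except in Section 5, where they depend on $d$.

### 3.2 A Pairwise Prediction Strategy

Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs. A sequence is *predictable* if its $t$-th term is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. A *tree* is a predictable sequence of triples $(x_t,a_t,b_t)\in\mathcal X\times[m]^2$. Let $g_f(x,y)$ be $\gamma(f(x),y)$ clipped to $[0,1]$, and put
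$$\Delta_t(f)=f^{a_t}(x_t)-f^{b_t}(x_t),\qquad \rho_t(f)=g_f(x_t,a_t)-g_f(x_t,b_t).$$
The first quantity is linear in $f$. The second is small unless $a_t$ or $b_t$ leads by a wide margin.

**Lemma 1** *For every nonempty $\mathcal F\subseteq\mathcal F_\infty$, some deterministic learner has regret against $\mathcal F$ at most*
$$\sup_{\text{trees}}\ \mathbb E\sup_{f\in\mathcal F}\sum_t\min\{\varepsilon_t\Delta_t(f),\ \varepsilon_t\rho_t(f)\}.$$

**Proof** Write $G=1-\ell=\min\{1,\gamma\}$ for the gain. For a multiset $S$ of examples, let $\Psi_0(S)=\sup_{f\in\mathcal F}\sum_{(x,y)\in S}G(f(x),y)$ and
$$\Psi_n(S)=\max\Big\{\Psi_{n-1}(S),\ \sup_{x,\,a\ne b}\frac{\Psi_{n-1}(S+(x,a))+\Psi_{n-1}(S+(x,b))}2\Big\}.$$
By induction, adding one example raises $\Psi_n$ by at most $1$.

Given the history $S$, the instance $x$ and $n$ remaining rounds, set $u_y=\Psi_{n-1}(S+(x,y))-\Psi_n(S)$ and predict $v_y=\max\{u_y,0\}$. We have $u_y\le1$, and $u_a+u_b\le0$ for $a\ne b$. So at most one $u_y$ is positive, and $G(v,y)\ge u_y$ for every $y$. Summing over rounds shows that the regret is at most $\Psi_T(\emptyset)$.

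Unrolling the recursion gives
$$\Psi_T(\emptyset)=\sup_{\text{trees}}\mathbb E\sup_f\sum_{t:\,a_t\ne b_t}G(f(x_t),y_t),$$
where $y_t=a_t$ if $\varepsilon_t=1$ and $y_t=b_t$ otherwise. For $a\ne b$, clearly $G(f(x),a)\le f^a(x)-f^b(x)$. Also $G(f(x),a)\le g_f(x,a)-g_f(x,b)$. This is immediate if $g_f(x,b)=0$, and otherwise follows from $\gamma(f(x),a)\le-\gamma(f(x),b)$. Finally, $\Delta_t=\rho_t=0$ when $a_t=b_t$. ■

For all upper bounds, we fix a tree and an arbitrary choice of comparator $f_\varepsilon\in\mathcal F$ for each sign sequence. We write $\Delta_t=\Delta_t(f_\varepsilon)$ and $\rho_t=\rho_t(f_\varepsilon)$. By Lemma 1, it suffices to bound
$$Z=\mathbb E\sum_t\min\{\varepsilon_t\Delta_t,\varepsilon_t\rho_t\}.$$
The martingale $\sum_t\varepsilon_t(e_{a_t}-e_{b_t})\otimes\phi(x_t)$ has mean squared norm at most $2T$. Cauchy–Schwarz and $|\rho_t|\le1$ therefore give
$$Z\le\min\{\sqrt{2mT},\,T\}.\tag{1}$$

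### 3.3 Approximating the Margins

Let $\mathcal C$ be a random finite family of predictable sequences, independent of $\varepsilon$. Let $u\in\mathcal C$ be selected with knowledge of $\varepsilon$. Then
$$\mathbb E\sum_t\varepsilon_tu_t\le\Big(2\,\mathbb E\log|\mathcal C|\cdot\mathbb E\sum_tu_t^2\Big)^{1/2}.\tag{2}$$
Indeed, each fixed member satisfies $\mathbb E\exp(\lambda\sum_t\varepsilon_tu_t-\lambda^2\sum_tu_t^2/2)\le1$. Summing over $\mathcal C$, applying Jensen's inequality and optimizing over $\lambda>0$ gives (2).

A *$\delta$-approximation of cost $H$* is such a selection $\hat\rho\in\mathcal C$, with values in $[-1,1]$, for which
$$\mathbb E\sum_t(\hat\rho_t-\rho_t)^2\le5\delta^2T,\qquad\mathbb E\log|\mathcal C|\le H.$$
By Cauchy–Schwarz, any $\delta$-approximation gives
$$Z\le\mathbb E\sum_t\varepsilon_t\hat\rho_t+\sqrt5\,\delta T.\tag{3}$$

We obtain approximations from codes. A *$(\delta,K,q)$-code* for $\mathcal F$ consists of a deterministic decoder and encoder with the following properties.

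- The decoder first receives one of at most $q^K$ headers. In each round it receives $(x_t,a_t,b_t)$ and a symbol in $\{0,\dots,q\}$, and outputs a number in $[-1,1]$.
- The encoder knows $f\in\mathcal F$, the past and the current triple. It chooses the header. A round is *bad* if the symbol $0$ would give an output more than $\delta$ from $\rho_t(f)$. In a bad round, the encoder proposes a nonzero symbol that makes the error at most $\delta$.
- Each proposal is either delivered or replaced by $0$, and in all other rounds the symbol is $0$. For every sequence of triples and every pattern of deliveries, at most $K$ proposals are delivered.

**Lemma 2** *A $(\delta,K,q)$-code yields a $\delta$-approximation of cost $K\log\big(eq^2(1+\min\{T/K,\delta^{-2}\})\big)$.*

**Proof** Put each round in a set $\Gamma$ independently with probability $p=\min\{1,K/(\delta^2T)\}$. Let $\mathcal C$ contain the decoder's output sequences for all headers and all symbol strings with at most $K$ nonzero entries, all located in $\Gamma$. Then $|\mathcal C|\le q^{2K}(e(1+|\Gamma|/K))^K$, and Jensen's inequality gives the cost.

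To select $\hat\rho$, run the encoder for $f_\varepsilon$ along the path $\varepsilon$ and deliver the proposals made in $\Gamma$. If $p=1$, every error is at most $\delta$. Otherwise, fix $\varepsilon$. Whether round $t$ is bad depends only on $\Gamma\cap[t-1]$, so $p\,\mathbb E[\#\text{bad rounds}]\le K$. There are thus at most $\delta^2T$ bad rounds in expectation. Each has squared error at most $4$, and each other round has squared error at most $\delta^2$. ■

The next lemma improves the last term of (3) by using $\Delta_t$.

**Lemma 3** *Let $\hat\rho$ be a $\delta$-approximation of cost $H$. Let $\Pi$ be a distribution on parameters $w$, each of which defines a predictable real sequence $\Delta'_t(w)$. Suppose that for each $\varepsilon$ there is a distribution $Q_\varepsilon$ such that, along the path $\varepsilon$,*
$$\mathbb E_{Q_\varepsilon}\Delta'_t=\Delta_t\ \text{ for all }t,\qquad\sum_t\operatorname{Var}_{Q_\varepsilon}\Delta'_t\le\Sigma,\qquad \mathrm{KL}(Q_\varepsilon\|\Pi)\le\Lambda.$$
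*Then*
$$Z\le\mathbb E\sum_t\varepsilon_t\hat\rho_t+2\sqrt{(5\delta^2T+\Sigma)(H+\Lambda)}.$$

**Proof** For $\theta>0$, let $\psi(u)=u$ for $u\le0$ and $\psi(u)=\theta^{-1}\log(2-e^{-\theta u})$ for $u>0$. This function is increasing and continuously differentiable, with $\psi''\ge-2\theta$ away from $0$. It also satisfies
$$e^{\theta\psi(u)}+e^{\theta\psi(-u)}=2.\tag{4}$$
For $s=\min\{u,u'\}$, we have $\psi(u)\ge\psi(s)\ge s-\theta\max\{s,0\}^2\ge s-\theta u'^2$. Apply this with $u=\varepsilon_t(\Delta_t-\hat\rho_t)$ and $u'=\varepsilon_t(\rho_t-\hat\rho_t)$, and then use the convexity of $\psi(u)+\theta u^2$. We get
$$\min\{\varepsilon_t\Delta_t,\varepsilon_t\rho_t\}\le\varepsilon_t\hat\rho_t+\theta(\rho_t-\hat\rho_t)^2+\theta\operatorname{Var}_{Q_\varepsilon}\Delta_t'+\mathbb E_{Q_\varepsilon}\psi\big(\varepsilon_t(\Delta'_t-\hat\rho_t)\big).$$
The change-of-measure inequality $\mathbb E_QF\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^F$ gives
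$$\theta\,\mathbb E_{Q_\varepsilon}\sum_t\psi\big(\varepsilon_t(\Delta'_t-\hat\rho_t)\big)\le\Lambda+\log\sum_{u\in\mathcal C}\mathbb E_\Pi\prod_te^{\theta\psi(\varepsilon_t(\Delta_t'-u_t))}.$$
By (4) and predictability, each product has mean one over $\varepsilon$. So the right side has expectation at most $\Lambda+H$. Summing over $t$ and optimizing over $\theta$ completes the proof. ■

### 3.4 Hard Sequences

Suppose a label is drawn uniformly from two classes $a\ne b$. Any learner then has expected loss at least $1$, because $\gamma(v,a)+\gamma(v,b)\le0$. If $a,b$ have the two highest scores under a comparator $f$ with $\|f\|_1\le1/2$, then $f$ has expected loss exactly $1$.

We can therefore *pad* a sequence with any instances, in particular the centres of $f$, without lowering the expected regret against $f$. We simply label each added instance at random with one of the top two classes of $f$.

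**Lemma 4** *Let $p_1,\dots,p_N\in\mathcal X$ with $N\le T/2$, and let $a_i\neq b_i$ be classes. Suppose that for each $\xi\in\{\pm1\}^N$ there is a comparator $f_\xi$ with $\|f_\xi\|_1\le1/2$ and at most $T/2$ centres such that, for all $i$, the classes $a_i,b_i$ have the two highest scores at $p_i$ and $\xi_i(f_\xi^{a_i}(p_i)-f_\xi^{b_i}(p_i))\ge\lambda$. Then $V_1\ge\lambda\sqrt{NT/8}$.*

**Proof** Present each $p_i$ exactly $k=\lfloor T/(2N)\rfloor\ge T/(4N)$ times, with independent labels uniform on $\{a_i,b_i\}$. Let $\xi_i$ indicate the majority label, and pad using $f_\xi$. A sum of $k$ random signs has expected absolute value at least $\sqrt{k/2}$, by Khintchine's inequality. The expected regret is thus at least $\lambda N\sqrt{k/2}$, and some fixed sequence attains this value. ■

In the Gaussian setting, take $N=1$, $p_1=0$, $f^1=-f^2=\xi\phi(0)/2$, and $f^r=-\phi(0)/2$ for $r>2$. This gives
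$$V_1\ge\sqrt{T/8}.\tag{5}$$

## 4. Theoretical Analysis for General Kernels

In this section, we find the minimax regret when the dimension is unrestricted. We first construct a code whose size depends on neither $m$ nor $T$.

**Lemma 5** *There is a universal $C_0\ge1$ such that, for $\mathcal F=\mathcal F_1$ and $0<\delta\le1$, there is a $\delta$-approximation of cost $\exp(C_0/\delta^2)$.*

**Proof** Let $\tau=\delta/6$ and $f\in\mathcal F_1$. For a standard Gaussian vector $\zeta$ in the span of the $\phi(c_i)$,
$$\mathbb E\max_r\langle\zeta,f^r\rangle\le\sum_i\max_r|\alpha_i^r|\ \mathbb E|\langle\zeta,\phi(c_i)\rangle|\le1.$$
Sudakov's inequality (Ledoux and Talagrand, 1991) states that $N$ vectors $u_i$ at mutual distances at least $s$ satisfy $s\sqrt{\log N}\le C\,\mathbb E\max_i\langle\zeta,u_i\rangle$. So the classes can be divided into at most $\exp(C/\delta^2)$ groups, each of diameter at most $\tau$ in $\mathcal H$.

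Let $\mathcal N$ contain two classes from each group, or the only class of a singleton group. A class outside $\mathcal N$ has margin at most $\tau$ everywhere. For $y\in\mathcal N$, every other class is within $\tau$ of a class in $\mathcal N\setminus\{y\}$. Deleting the classes outside $\mathcal N$ therefore changes the margin of $y$ by at most $\tau$.

The header is $|\mathcal N|$. The decoder keeps one slot for each member of $\mathcal N$. A slot holds an estimated score function, initially zero, and a class name, initially blank. If a slot is named $y$, let $\hat g(x,y)$ be its estimated margin over the other slots, clipped to $[0,1]$. Otherwise let $\hat g(x,y)=0$. On symbol $0$ the decoder outputs $\hat g(x_t,a_t)-\hat g(x_t,b_t)$.

Suppose that all estimates are within $\tau$ of the truth at $x_t$, and that the members of $\{a_t,b_t\}\cap\mathcal N$ have been named. Then both terms have error at most $3\tau$, and the round is not bad. In a bad round the encoder can therefore do one of two things:

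- give the name $a_t$ or $b_t$ to its blank slot;
- add $\pm\tau\phi(x_t)$ to an estimate whose error at $x_t$ exceeds $\tau$, lowering its squared distance to its target by at least $\tau^2$.

The symbol also carries $\rho_t(f)$ rounded to within $\delta$, which the decoder outputs. At most $|\mathcal N|(1+\tau^{-2})$ symbols are delivered. We thus have a code with $K,q\le\exp(C/\delta^2)$, and Lemma 2 applies. ■

**Theorem 1** *Let $R(m,T)=\min\{\sqrt{mT}/(\log m)^{1/4},\ T/\sqrt{\log T}\}$. For all $m,T\ge2$ and every kernel with $\kappa(x,x)\le1$,*
$$V_1\le C\,R(m,T).$$
*In the Gaussian setting with $d\ge C\log\min\{m,T\}$, we also have $V_1\ge c\,R(m,T)$.*

**Proof** *The bound $T/\sqrt{\log T}$.* If $\log T<2C_0$, use (1). Otherwise apply Lemma 5 with $\delta^2=2C_0/\log T$. The cost is $\sqrt T$, so (2) and (3) give $Z\le\sqrt2\,T^{3/4}+CT/\sqrt{\log T}$.

*The bound $\sqrt{mT}/(\log m)^{1/4}$.* Let $n=\lfloor\sqrt{\log m/(2C_0)}\rfloor$. If $n=0$, use (1). Otherwise $1\le n\le\sqrt m$, and Lemma 5 gives a $(1/n)$-approximation of cost $H\le\sqrt m\le m/n$. We now construct the distributions for Lemma 3.

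Identify the span of the finitely many $\phi(x)$ in the tree with a Euclidean space. Let $W$ be the matrix whose rows are the projections of the $f_\varepsilon^r$ onto this space. Its trace norm is at most $\sum_i\|(\alpha_i^r)_r\|_2\le\sqrt m$, so its singular values satisfy $s_j\le\sqrt m/j$. Truncating the singular value decomposition gives
$$W=AY+E,\qquad\|E\|_F^2\le m/n.$$
Here the rows $Y_1,\dots,Y_n$ of $Y$ are the leading right singular vectors, padded with zeros if necessary, and $A=WY^\top$. Each row of $A$ has norm at most $1$, and column $j$ has norm $s_j$.

The parameter is a triple $(A',Y',E')$, and it defines the predictable sequence
$$\Delta_t'=(e_{a_t}-e_{b_t})^\top(A'Y'+E')\phi(x_t).$$
All entries are independent Gaussians under both $\Pi$ and $Q_\varepsilon$, with the following laws.

| Entry | Under $\Pi$ | Under $Q_\varepsilon$ |
|---|---|---|
| $A'_{rj}$ | $N(0,j^{-2})$ | $N(A_{rj},\nu_{rj})$ |
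| $Y'_{jl}$ | $N(0,n^{-2})$ | $N(Y_{jl},n^{-2})$ |
| $E'_{rl}$ | $N(0,n^{-2})$ | $N(E_{rl},n^{-2})$ |

The variances $\nu_{rj}$ are
$$\nu_{rj}=\Big(j^2+\frac{mn^3T_{rj}}T\Big)^{-1},\qquad T_{rj}=\sum_{t:\,r\in\{a_t,b_t\}}\langle Y_j,\phi(x_t)\rangle^2,$$
and we note that $\sum_{r,j}T_{rj}\le2T$.

Independence gives $\mathbb E_{Q_\varepsilon}\Delta_t'=\Delta_t$. Any two rows of $A'$ satisfy $\mathbb E_{Q_\varepsilon}\|A'_a-A'_b\|^2\le4+2\sum_jj^{-2}\le8$. Conditioning on $A'$ and using the law of total variance, we obtain
$$\sum_t\operatorname{Var}_{Q_\varepsilon}\Delta'_t\le\sum_{r,j}\nu_{rj}T_{rj}+\frac{(8+2)T}{n^2}\le\frac{11T}{n^2}.$$

The blocks $Y'$ and $E'$ contribute at most $n^3/2+mn/2\le mn$ to the divergence. For $A'$, we use $j^2\nu_{rj}\le1$ and $1/(j^2\nu_{rj})\le(n/j)^2(1+mnT_{rj}/T)$. Its contribution is at most
$$\frac12\sum_jj^2s_j^2+\frac12\sum_{r,j}\log\frac1{j^2\nu_{rj}}\le\frac{mn}2+\frac12\sum_{r,j}\Big(2\log\frac nj+\frac{mnT_{rj}}T\Big)\le\frac{5mn}2,$$
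since $\sum_{j\le n}\log(n/j)\le n$. Hence $H+\Lambda\le5mn$. Lemma 3 and (2) now give
$$Z\le\sqrt{2mT/n}+2\sqrt{(16T/n^2)(5mn)}\le C\sqrt{mT/n},$$
which is the required bound.

*The lower bound.* By (5) we may assume that $T$ exceeds a large constant. Set
$$P=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac T{10\sqrt{\log T}}\Big\rfloor\Big\},\qquad L=\lceil16\log(2P)\rceil,\qquad n=\lfloor\sqrt L\rfloor.$$
Then $L\le16\log T$, $Pn\le T/2$, $2(L+n)\le T/2$ and $L+n\le C\log\min\{m,T\}$. By Hoeffding's inequality and a union bound, there are $\sigma^1,\dots,\sigma^P\in\{\pm1\}^L$ with pairwise inner products at most $L/2$. Take disjoint pairs of classes $(a_i,b_i)$, $i\le P$, and the unit vectors
$$p_{ij}=\big(\sigma^i/\sqrt{2L},\ e_j/\sqrt2\big)\in\mathbb R^{L+n},\qquad i\le P,\ j\le n.$$
The function $\chi_k=(\phi(e_k)-\phi(-e_k))/2$ equals $e^{-1}\sinh x_k$ on the unit sphere. For signs $\xi_{ij}$, define
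$$f^{a_i},\,f^{b_i}=\frac1{4L}\sum_{k\le L}\sigma^i_k\chi_k\ \pm\ \frac1{32\sqrt L}\sum_{j\le n}\xi_{ij}\chi_{L+j},$$
and give all other classes the score zero. Then $\|f\|_1\le1/4+1/32$.

At $p_{ij}$, pair $i'$ has the scores $u\langle\sigma^i,\sigma^{i'}\rangle/L\pm s\,\xi_{i'j}$, where
$$u=\frac{\sinh(1/\sqrt{2L})}{4e}\ge\frac1{16\sqrt L},\qquad s=\frac{\sinh(1/\sqrt2)}{32e\sqrt L}\in\Big[\frac1{128\sqrt L},\frac1{64\sqrt L}\Big].$$
Since $u-s\ge u/2+s$, pair $i$ has the two highest scores. Lemma 4 with $N=Pn$ and $\lambda=2s$ gives $V_1\ge c\sqrt{PT}/L^{1/4}$. For either value of $P$, this is at least $cR(m,T)$. ■

*Remark 1.* The upper bound also applies to the kernel defined by normalized random Fourier features. If this kernel is within $\epsilon_0$ of $\kappa$ on the sequence, then each comparator of Lu et al. with $\|f\|_1\le1$ has a counterpart whose scores are within $\epsilon_0$. The features of MFOGD, used with the strategy of Lemma 1, thus give regret at most $CR(m,T)+2\epsilon_0T$.

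## 5. Theoretical Analysis in Fixed Dimension

In this section, we work in the Gaussian setting, and constants may depend on $d$. We use the theorem of Bronshtein (1976): the convex functions on a fixed cube in $\mathbb R^d$, with a fixed uniform bound and Lipschitz constant, have a $\tau$-net in the supremum norm of size at most $\exp(C\tau^{-d/2})$.

**Lemma 6** *For $0<\delta\le1$, the class $\mathcal F_\infty$ has a $(\delta,\lceil C\delta^{-d/2}\rceil,2)$-code.*

**Proof** Let $\tau=\delta/12$. Each $f^r$ extends to $\mathbb R^d$ with the same norm. By the reproducing property, its values and its first and second derivatives in unit directions are bounded by $1$, $1$ and $\sqrt3$. Hence $F^r(x)=f^r(x)+\|x\|^2$ is convex. The functions
$$h=\max_rF^r,\qquad h_2=\max_{r\ne s}(F^r+F^s)$$
are convex, bounded and Lipschitz on $[-2,2]^d$, with constants independent of $m$. The lead of the top class over the second is $2h-h_2$. The header names elements $\hat h,\hat h_2$ of Bronshtein's net within $\tau$ of $h,h_2$. Thus $\hat l=2\hat h-\hat h_2$ is within $3\tau$ of the lead.

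Fix a subgradient $p(x)$ of $\hat h$ at each point of the unit ball. Divide $\mathbb R^d$ into cubes of diameter $\sqrt\tau$, and group the points $x$ into *cells* according to the cube containing $x+p(x)$. There are at most $C\tau^{-d/2}$ cells. For $x,x'$ in one cell,
$$\frac{\hat h(x)+\hat h(x')}2-\hat h\Big(\frac{x+x'}2\Big)\le\frac{\langle p(x)-p(x'),x-x'\rangle}4\le\frac{\|x+p(x)-x'-p(x')\|^2}{16}\le\frac\tau{16}.$$
The same midpoint difference for $h$ is therefore less than $3\tau$.

Call $x$ *clear* if $\hat l(x)\ge9\tau$, so that its true lead is at least $6\tau$. We claim that all clear points of a cell have the same top class. If two of them, $x$ and $x'$, did not, every $F^r$ would lie at least $6\tau$ below $h$ at one of the two points. By convexity of each $F^r$, the midpoint difference of $h$ would then be at least $3\tau$, a contradiction.

The decoder keeps a class name for each cell, initially blank. The symbols $1$ and $2$ give the cell of $x_t$ the name $a_t$ and $b_t$, respectively. Let $\hat g(x,y)=\min\{1,\hat l(x)\}$ if $x$ is clear and its cell is named $y$, and let $\hat g(x,y)=0$ otherwise. After reading the symbol, the decoder outputs $\hat g(x_t,a_t)-\hat g(x_t,b_t)$.

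If $x_t$ is not clear, the error is at most $12\tau$. If $x_t$ is clear, the error is at most $3\tau$ unless its cell is blank and its top class is $a_t$ or $b_t$. In that case, naming the cell corrects the output. Each cell is named at most once. ■

**Theorem 2** *In the Gaussian setting, let $m,T\ge2$, $M=\min\{m,T\}$, and let $V$ be $V_1$ or $V_\infty$. With constants depending only on $d$:*

1. *If $d\le3$, then $c\sqrt T\le V\le C\sqrt T$.*
2. *If $d\ge4$, then $c\sqrt T\,M^{1/2-2/d}\le V\le C\sqrt T\,M^{1/2-2/d}(\log M)^{(d+1)/2}$.*
3. *If $d\ge5$ and $m\ge T$, then $cT^{1-2/d}\le V\le CT^{1-2/d}$.*

**Proof** *Upper bounds free of $m$.* For $k\ge1$, Lemmas 2 and 6 give a $2^{-k}$-approximation $\hat\rho^k$ of cost
$$H_k\le C2^{kd/2}L_k,\qquad L_k=\min\{k,\ \log(e+T2^{-kd/2})\}.$$
Set $\hat\rho^0=0$ and $H_0=0$. The difference $\hat\rho^k-\hat\rho^{k-1}$ belongs to a family with expected log-size at most $H_k+H_{k-1}$, and its expected sum of squares is at most $45\cdot4^{-k}T$. By (2), for every $J\ge1$,
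$$\mathbb E\sum_t\varepsilon_t\hat\rho_t^J\le C\sqrt T\sum_{k=1}^J2^{k(d/4-1)}\sqrt{L_k}.\tag{6}$$
For $d\le3$ the series converges, and (3) with $J\to\infty$ gives $Z\le C\sqrt T$.

For $d\ge4$, take $J=\lceil(2/d)\log_2T\rceil$, so that $L_k\le C(1+J-k)$. Then (3) and (6) give $Z\le CT^{1-2/d}$ for $d\ge5$, and $Z\le C\sqrt T(\log T)^{3/2}$ for $d=4$. This covers all cases with $m\ge T$.

*The case $d\ge4$, $m<T$.* Take $J=\lceil(2/d)\log_2m\rceil$ and $\delta=2^{-J}$. Then $H_J\le CmJ$, and (6) is at most $C\sqrt T\,m^{1/2-2/d}J^{3/2}$.

The functions $\varphi_\beta(x)=e^{-\|x\|^2/2}x^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$, form an orthonormal basis of $\mathcal H$. On the unit ball,
$$\sum_\beta\varphi_\beta(x)^2=1,\qquad\sum_{|\beta|>2J}\varphi_\beta(x)^2\le\frac1{(2J+1)!}\le\delta^2.$$
Let $\Delta'_t=\sum_\beta(w_{a_t\beta}-w_{b_t\beta})\varphi_\beta(x_t)$. Under $\Pi$, the $w_{r\beta}$ are independent standard Gaussians. Under $Q_\varepsilon$, they are independent Gaussians centred at the coefficients of $f^r_\varepsilon$, with variance $\delta^2$ if $|\beta|\le2J$ and variance $1$ otherwise. The series converge almost surely and in mean square. Lemma 3 applies with
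$$\Sigma=4\delta^2T,\qquad\Lambda=m/2+m(2J+1)^d\log(1/\delta)\le CmJ^{d+1}.$$
Its last term is at most $C\delta\sqrt{TmJ^{d+1}}$, which proves the upper bound in part 2.

*Lower bounds.* Inequality (5) covers $d\le3$, and also $T<4d+2$. Otherwise, let $n=\lfloor(M/2)^{1/d}\rfloor$ and $s=1/(n\sqrt d)$. Let $p_1,\dots,p_N$ be the $N=n^d$ points of $s\{0,\dots,n-1\}^d$. For disjoint pairs of classes, define
$$f^{a_i}(x),\,f^{b_i}(x)=\frac{\kappa(0,x)}{14d}\Big[1-\sum_{k=1}^d\big(\cosh(x_k-p_{ik})-1\big)\pm\frac{\xi_is^2}4\Big],$$
and give all other classes the score zero. We have
$$\kappa(0,x)e^{\pm x_k}=e^{1/2}\kappa(\pm e_k,x).\tag{7}$$
So the centres are $0,\pm e_1,\dots,\pm e_d$, and $\|f\|_1\le(d+5/4+de^{3/2})/(14d)\le1/2$.

At $p_i$, the bracket is $1\pm\xi_is^2/4$ for pair $i$, and at most $1-s^2/4$ for every other pair. Lemma 4 with $\lambda=cs^2$ gives $V_1\ge c\sqrt T\,N^{1/2-2/d}\ge c\sqrt T\,M^{1/2-2/d}$. ■

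*Remark 2.* For $\mathcal F_1$, the upper bounds in parts 1 and 3 also hold for the Laplacian kernel $e^{-\|x-x'\|_1}$ on the unit ball. For $|a|\le1$, the function $ae^{-u}+u+u^2/2$ is convex and nondecreasing on $u\ge0$. In Lemma 6 we may thus replace $\|x\|^2$ by $\sum_i\max_r|\alpha_i^r|\,(u_i+u_i^2/2)$, where $u_i=\|x-c_i\|_1$. The maximum inside the norm of Lu et al. allows this one function to serve all classes.

## 6. A Lower Bound for Fourier and Nyström Online Gradient Descent

In this section, we show that gradient descent does not benefit from low dimension.

### 6.1 Problem Settings

Each algorithm keeps weights $W_t=(w_t^1,\dots,w_t^m)$, starting from zero, and predicts the scores $\langle w_t^r,z(x_t)\rangle$. When the loss is positive, it adds $\eta z(x_t)$ to the weight of the correct class and subtracts it from that of a highest-scoring other class. Ties are broken arbitrarily.

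- For MFOGD, $z(x)=D^{-1/2}(\sin u_i^\top x,\cos u_i^\top x)_{i\le D}$, with independent standard Gaussian $u_i$. Omitting the factor $D^{-1/2}$, as Lu et al. do, only rescales $\eta$.
- For exact kernel gradient descent, $z=\phi$.
- MNOGD runs the exact algorithm until it has $B$ support vectors. It then projects the current weights and all later updates orthogonally onto the Nyström subspace of rank at most $k$. This is Algorithm 4 of Lu et al., with the inverse read as a pseudo-inverse and zero eigenvalues discarded.

In all cases $\|z(x)\|=1$ and $\mathbb E\langle z(x),z(x')\rangle=\kappa(x,x')$. Let $\gamma_t$ be the learner's margin, and let $\|W\|^2=\sum_r\|w^r\|^2$. Then
$$\|W_{t+1}\|^2\le\|W_t\|^2+2\eta\gamma_t+2\eta^2.\tag{8}$$
This also holds in rounds without an update, since there $\gamma_t\ge1$.

### 6.2 Theoretical Analysis

**Theorem 3** *Consider the Gaussian kernel on $[-1,1]$, and let $m,T\ge2$. For each algorithm above, with any $D,B,k\ge1$ and any constant step size $\eta>0$, possibly depending on $m$ and $T$, there is a fixed sequence on which the expected regret against $\mathcal F_1$ is at least*
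$$c\,\min\{\sqrt{mT},\ T/\log^2T\}.$$

**Proof** Let $\mu=\min\{m,T/\log^4T\}$, so that the target is $c\sqrt{\mu T}$. By (5), we may assume that $\mu$ exceeds a large constant. Let $c_0$ be a small constant, chosen below.

*Large steps: $\eta>c_0\sqrt{\mu/T}$.* Repeat one instance with the labels $1,2,1,2,\dots$. The Nyström projection has no effect on this sequence. After the first round the score vector is $\eta(e_1-e_s)$ for some $s\ne1$. If $s=2$, the next margin is $-2\eta$ and the scores return to zero. If $s>2$, the scores alternate from then on between $\eta(e_1-e_s)$ and $\eta(e_2-e_s)$, always with margin $-\eta$. So every loss is at least $1$, and every loss in an even round is at least $1+\eta$. The regret against zero is at least $\eta\lfloor T/2\rfloor\ge c\sqrt{\mu T}$.

*Small steps: $\eta\le c_0\sqrt{\mu/T}$.* Let $N=\lceil\log\mu\rceil$ and $p_j=\cos(\pi j/N)$ for $j\in\mathbb Z_{2N}$. To the $N$ odd indices $j$, assign disjoint groups $G_j\subseteq\{2,\dots,m\}$ of size $\lfloor(\mu-1)/N\rfloor$. Together they contain $n\ge\mu/2$ classes.

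We draw $\tau=\lfloor N^2\sqrt{\mu T}/8\rfloor$ independent examples. Note that $\tau\le T/2$, because $N\le2\log T$. For each example, choose $j$ uniformly and present $p_j$. The label is $1$ if $j$ is even, and is uniform in $G_j$ if $j$ is odd.

We first construct the comparator. Let $f^1=0$ and
$$f^r(x)=-\tfrac1{12}\,\kappa(0,x)\big(\cosh(x-p_j)-1\big)\qquad(r\in G_j).$$
Give unused classes the same score function as $G_1$. By (7), the centres are $-1,0,1$ and $\|f\|_1\le(1+e^{3/2})/12\le1/2$. The margin is zero when $j$ is odd. When $j$ is even, it lies between $c\min_{i\text{ odd}}(p_j-p_i)^2$ and $1/2$. For even $j\in[N/3,2N/3]$, this minimum is at least $c/N^2$. So the comparator has expected loss at most $1-\lambda$ per round, where $\lambda=c_1/N^2$ and $c_1$ is universal. The product $\lambda\tau$ lies between two constant multiples of $\sqrt{\mu T}$.

Next we bound the mean margin of any weight matrix $W$. Let $z_j=z(p_j)$, and let $\bar w_j$ be the average weight over $G_j$. For even $j$, the margin is at most $\langle w^1-(\bar w_{j-1}+\bar w_{j+1})/2,\,z_j\rangle$. For odd $j$, its mean over the label is at most $\langle\bar w_j-w^1,z_j\rangle$. Put
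$$a=\frac1{2N}\sum_j(-1)^jz_j,\qquad b_j=z_j-\frac{z_{j-1}+z_{j+1}}2.$$
Averaging over $j$ and applying Cauchy–Schwarz, the mean margin is at most
$$\langle w^1,a\rangle+\frac1{2n}\sum_{j\text{ odd}}\sum_{r\in G_j}\langle w^r,b_j\rangle\le\beta\|W\|,\qquad\beta^2=\|a\|^2+\frac1{4nN}\sum_{j\text{ odd}}\|b_j\|^2.\tag{9}$$

Since the features are unbiased, we may compute $\mathbb E\beta^2$ with $z=\phi$. The derivatives of $\phi$ satisfy $\|\phi^{(l)}(x)\|^2=(2l-1)!!\le2^ll!$. The map $\theta\mapsto\phi(\cos\theta)$ thus has a bounded second derivative, and $\|b_j\|\le C/N^2$.

The alternating sum defining $a$ vanishes on polynomials of degree less than $N$, by orthogonality of the characters of $\mathbb Z_{2N}$. Taylor's theorem at $0$ then gives $\|a\|^2\le2^N/N!$. This is at most $1/(\mu N^4)$, because $\mu\le e^N$ and $N$ is large. Consequently
$$\mathbb E\beta^2\le C\lambda^2/\mu.\tag{10}$$

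Finally, we bound the growth of the weights. Condition on the features, and let $u^2=\max_{t\le\tau}\mathbb E\|W_t\|^2$. The current example is independent of $W_t$, so (9) gives $\mathbb E\gamma_t\le\beta u$. By (8), $u^2\le2\eta\beta\tau u+2\eta^2\tau$, and hence $u\le2\eta\beta\tau+\eta\sqrt{2\tau}$. Averaging over the features and using (10),
$$\mathbb E\sum_{t\le\tau}\gamma_t\le2\eta\tau^2\,\mathbb E\beta^2+\eta\tau\sqrt{2\tau\,\mathbb E\beta^2}\le C\lambda\tau\Big(\frac{\eta\lambda\tau}\mu+\eta\sqrt{\frac\tau\mu}\Big)\le Cc_0\lambda\tau.$$
Choose $c_0$ so that $Cc_0\le1/2$. Since $\ell\ge1-\gamma$, the expected regret over these rounds is at least $\lambda\tau/2\ge c\sqrt{\mu T}$. Pad the sequence to length $T$ with the centres of $f$, as in Section 3.4. The resulting random sequence is independent of the features, so some fixed sequence attains the bound. ■

*Remark 3.* For $m\le T/\log^4T$, Theorem 3 matches the $O(\sqrt{mT})$ term of Lu et al. In this range, no sharper analysis, larger budget or better constant step size can improve the order of that term for MFOGD. On the same interval, Theorem 2 gives a learner with regret $O(\sqrt T)$.

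## 7. Conclusions

This paper studied the dependence on the number of classes in the regret bound of Lu et al. (2016). Their factor $\sqrt m$ is tight for their algorithm when $m\le T/\log^4T$. An optimal learner saves exactly a factor of order $(\log m)^{1/4}$ for the worst bounded kernel, until its regret saturates at $T/\sqrt{\log T}$. For the Gaussian kernel on a ball of fixed dimension, it saves a polynomial factor.

Two questions remain open. Part 2 of Theorem 2 leaves a logarithmic gap when $d=4$, and when $d\ge5$ and $m<T$. In addition, our strategy is defined by backward induction, and we do not know whether the optimal rates can be reached at a per-round cost comparable to that of MFOGD.
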